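# Rehiring, Patience, and Noise: The Worst-Case Value of Recall When the Distribution of Types Is Unknown

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

This paper measures how much a decision-maker can lose by being unable to take back someone she has dismissed. The setting is that of Banks and Sundaram (1990). A ***principal*** employs one ***agent*** per period from an infinite pool, and discounts her rewards by a factor $\delta$. Rewards depend on the agent's hidden type, and types are drawn independently from a population distribution. When that distribution is known, Banks and Sundaram show that the right to ***recall*** a former agent is worthless. When it is unknown, they rule recall out by assumption, and warn that the assumption may bind.

We ask what the assumption costs, and we measure the cost in patience. Call $H=1/(1-\delta)$ the principal's ***horizon***. How long a horizon does a principal without recall need in order to be sure of doing as well, per period, as a principal with recall and horizon $H$?

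The answer depends on the ***noise***, by which we mean the range of the rewards divided by the gap between the best and worst types' mean rewards. In the worst case over all environments with noise at most $B$, the horizon needed is of order

$$\Psi(B,H)=H\cdot\min\Big\{B^2,\ \frac{H}{\log H}\Big\}.\tag{1}$$

More precisely, fix a tolerance $\epsilon$, let $B\ge 12$, and let $H$ be large. With a horizon above a constant multiple of $\Psi$, the principal without recall falls short by at most a fraction $\epsilon$ of the gap, in every such environment. With a horizon below a smaller multiple of $\Psi$, there is an environment in which she falls short by at least a fraction $1-\epsilon$. Both constants depend only on $\epsilon$. The unfavorable environments vary with $H$, and have very many types and candidate distributions.

Our question is related to three bodies of work. The first studies bandits with independent arms, where recall matters little. Banks and Sundaram (1992) extend the index theorem to countably many arms. Katehakis, Ross, and Zhao (2026) show that recall is useless, from a fresh start, in a two-type search problem with known proportions. Farias and Madan (2008) show that a policy without recall earns at least one eighth of the optimum for a class of bandits with multiple plays.

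The second studies long-run rewards and regret with infinitely many arms (Herschkorn, Peköz, and Ross (1996), Berry et al. (1997), Kalvit and Zeevi (2020)), or with a finite stream of arms of which few can be stored (Maiti, Patil, and Khan (2020), Agarwal, Khanna, and Patil (2022)). The benchmark there is an ideal arm. Ours is a second Bayesian principal, who can use what one agent's rewards reveal about the others.

The closest work is that of Sabato and Hess (2016), on emulating an algorithm that selects from a pool by one that must select from a stream. Their general methods either inspect everything in advance, or use rejection sampling at a cost exponential in the number of selections. In our setting the first method takes $t^2$ periods merely to reproduce what a strategy observes in $t$ periods. Their lower bounds for emulation forbid extra inspections, so they do not apply to a principal who may spend her time as she likes. We show that $t^2$ can always be improved to order $t^2/\log t$, and in general no further.

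Section 2 describes the model. Section 3 shows that the choice any strategy makes in period $t$ can be reproduced exactly, in distribution, without recall, in $O(t^2/\log t)$ expected periods (Theorem 1). Section 4 combines this with a probation rule of a familiar kind to show that a horizon of order $\Psi$ suffices (Theorem 2).

Section 5 shows that such a horizon is necessary, even for a principal who may keep a number of former agents on call that is a small constant fraction of $H$ (Theorem 3). Section 6 compares two principals with the same discount factor. Recall can multiply the surplus over the worst type by at most $1/(1-\delta)$, and with unrestricted noise this factor is asymptotically attained (Theorem 4). Section 7 discusses extensions.

## 2. The model

### 2.1 Environments and strategies

An ***environment*** $E$ is specified as in Section 6 of Banks and Sundaram (1990). There is a finite set $\Omega$ of at least two types. Type $\omega$ has reward density $f_\omega$. These densities have a common support $[\underline r,\bar r]$ and distinct means $R_\omega$. There is also a prior on a finite set $\Pi$ of strictly positive distributions on $\Omega$.

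Nature draws $\pi\in\Pi$, and then draws the agents' types independently from $\pi$. In each period $t=1,2,\dots$ the principal employs one agent and observes an independent draw from his density. She knows $E$, but observes neither $\pi$ nor any type. An untried agent is a ***challenger***.

Define the ***quality*** of a type and the ***noise*** of the environment by

$$q(\omega)=\frac{R_\omega-R_{\min}}{R_{\max}-R_{\min}}\in[0,1],\qquad B(E)=\frac{\bar r-\underline r}{R_{\max}-R_{\min}}\ge 1 .$$

Strategies may be randomized. A strategy has a ***roster of size*** $m$ if it maintains a list of at most $m$ agents and always employs someone on the list, where an agent can join the list only in the period he is first employed. The case $m=1$ is that of ***no recall***. Nothing limits what the principal remembers.

### 2.2 Values

Horizons are at least $2$, and $\log$ is to base $2$. Let $N_H$ be a random period, independent of everything else, with $\Pr\{N_H=t\}=(1-\delta)\delta^{t-1}$, where $\delta=1-1/H$. Then $\mathbb E N_H=H$ and $\mathbb E N_H^2\le 2H^2$. For any random set $S$ of periods that is independent of $N_H$,

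$$\Pr\{N_H\in S\}\le \mathbb E|S|/H.\tag{2}$$

The ***worth*** $w(\sigma,H)$ of a strategy $\sigma$ is the expected quality of the agent it employs in period $N_H$. If $W$ is the strategy's expected discounted reward, then
$$w=\frac{(1-\delta)W-R_{\min}}{R_{\max}-R_{\min}}.$$
Let $V(E,H)$ be the supremum of $w(\sigma,H)$ over all strategies, and let $V_m(E,H)$ be the supremum over those with a roster of size $m$. We compare $V(E,H)$ with $V_m(E,H')$.[^1]

[^1]: A difference at $H'=H$ requires at least three types. With two types, Theorems 0 and 4 of Banks and Sundaram (1990) show that it is optimal to retain the incumbent exactly when the likelihood ratio of his record favors the better type. This rule does not involve $\pi$, so it remains optimal under any prior on $\pi$. The two-type example in their Section 6 starts from beliefs that cannot be reached from the initial position. Any reachable belief multiplies the odds $\pi(j)/(1-\pi(j))$ by the same factor for every $j$, whereas the factors are $18/19$ and $86/81$ in their first table, and $18/5$ and $22/87$ in their second.

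## 3. Imitation without recall

**Theorem 1.** *Let $\sigma$ be any strategy and let $t\ge2$. There is a no recall strategy, constructed from $\sigma$ and $t$ alone, that settles permanently on one agent after a random number $\tau$ of periods. In every environment and under every $\pi$:*

*i) this agent's type has the same distribution as the type of the agent whom $\sigma$ employs in period $t$;*

*ii) $\mathbb E\tau\le 16\,t^2/\log t$.*

**Proof.** By drawing its randomization in advance, we may take $\sigma$ to be pure. Number its agents in order of first employment, so that it uses only the ***positions*** $1,\dots,t$ in its first $t$ periods. Fix $\pi$, and put
$$D=\lceil 2t/\log t\rceil,\qquad k=\lceil t/D\rceil .$$

*Step 1. Tables and checkpoints.*

An agent's ***record*** $x=(\omega,r_1,r_2,\dots)$ lists his type and the rewards he would yield in successive periods of employment. Records are independent, with a common law $\rho$. A ***table*** $X=(x_1,\dots,x_t)$ assigns a record to each position.

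To *play $\sigma$ on $X$* is to run it for $t$ periods, answering its $s$-th call to position $i$ with the $s$-th reward of $x_i$. If $X$ has law $\rho^t$, this reproduces the true behavior of $\sigma$. Let $d_i(X)$ be the number of calls to position $i$, so that $\sum_i d_i(X)=t$.

Cut each record into consecutive blocks of $D$ rewards, numbered $0,1,2,\dots$. A period of the play is a ***checkpoint*** if it is period $t$, or if it calls for the first reward of a block numbered $1$ or higher. Whether a period is a checkpoint, and which position it calls, are known before its reward is read. There are at most $\lfloor (t-1)/D\rfloor+1=k$ checkpoints.

Let $b^j_i(X)$ count those of the first $j$ checkpoints that call position $i$. If there are fewer than $j$ checkpoints, the count is over all of them.

*Step 2. A family of distributions.*

Give each position an ***allowance*** $c_i\in\{0,1,\dots\}$. Let $P$ be the law of $(X,c)$ under which all records and allowances are independent, each record has law $\rho$, and $P\{c_i=a\}=2^{-a-1}$. Let $P_j$ be the law of $(X,c+b^j(X))$ under $P$. Then $X$ has law $\rho^t$ under every $P_j$, and

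$$\frac{dP_j}{dP}(X,c)=2^{\sum_i b_i^j(X)}\ \mathbf 1\{c\ge b^j(X)\}.\tag{3}$$

The imitator works in stages $0,1,\dots,k$. After stage $j$ she holds a pair $(X,c)$, where $X$ consists of the records of actual agents. We maintain two properties:

(a) $(X,c)$ has law $P_j$.

(b) If she has settled, $X$ has at most $j$ checkpoints. If she has not, $X$ has more than $j$ checkpoints, and she has seen blocks $0,\dots,c_i$ of $x_i$ for every $i$.

In stage $0$ she takes the positions in turn, draws $c_i$, and employs a challenger for $(c_i+1)D$ periods. This establishes (a) and (b), and takes $2tD$ periods in expectation.

*Step 3. Stage $j\ge1$.*

If the imitator has settled, the stage is empty. Otherwise, since $c\ge b^{j-1}(X)$, she has seen enough to play $\sigma$ on $X$ up to the $j$-th checkpoint. She thus learns which of the disjoint events

$$A_i=\{X\text{ has a $j$-th checkpoint, it calls position $i$, and } c\ge b^{j-1}(X)\}$$

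has occurred. Suppose it is $A_i$, and let $z$ denote the records and allowances of the other positions.

She now holds ***auditions*** for position $i$. In an audition she puts a challenger in position $i$, gives him a freshly drawn allowance, and replays $\sigma$ from its first period. Calls to position $i$ are answered by actually employing the challenger. Other calls are answered from memory, which takes no time.

She rejects the challenger as soon as one of the first $j-1$ checkpoints either is period $t$ or raises some position's count above its allowance. If neither happens, she reaches the $j$-th checkpoint, and accepts him if and only if it calls position $i$. An audition therefore never needs an unseen reward of a former agent. It succeeds exactly when the new pair $(X,c)$ lies in $A_i$.

She repeats the auditions, keeping $z$ fixed, until one succeeds. The successful challenger takes over position $i$, and she raises his allowance by one. If the $j$-th checkpoint of the new table is period $t$, she settles on him. Otherwise she retains him until she has seen his blocks $0,\dots,c_i$. Every agent serves in consecutive periods, so there is no recall.

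*Step 4. Properties (a) and (b) are preserved.*

By (3), $P_{j-1}$ has the *constant* density $2^{j-1}$ on $A_i$ with respect to the product measure $P$. So, given $A_i$ and $z$, the record and allowance in position $i$ are distributed as a fresh draw conditioned on $A_i$. That is also the distribution of the accepted challenger's record and allowance. The replacement therefore preserves $P_{j-1}$.

On $A_i$, the vector $b^j$ exceeds $b^{j-1}$ by one in coordinate $i$ and agrees with it elsewhere. If the imitator had already settled, then $b^j=b^{j-1}$. Raising the allowance thus turns $P_{j-1}$ into $P_j$, which gives (a). Property (b) holds by construction.

By (b), she has settled by the end of stage $k$. The final table has law $\rho^t$, and her agent occupies the position that $\sigma$, played on that table, calls in period $t$. This proves (i).

*Step 5. The expected time.*

Consider stage $j$, and let $a_i(z)=P(A_i\mid z)$. Given $A_i$ and $z$, the auditions are independent. Each succeeds with probability $a_i(z)$ and has expected length at most $\mathbb E_P[d_i\mid z]$. Their expected total length is therefore at most $\mathbb E_P[d_i\mid z]/a_i(z)$. By (3),
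$$P_{j-1}(A_i,\ z\in dz)=2^{j-1}a_i(z)\,P(dz).$$
In particular, $a_i(z)>0$ almost surely on $A_i$. The factors $a_i(z)$ cancel, and the expected time spent on auditions in stage $j$ is at most
$$2^{j-1}\sum_i\mathbb E_P\,d_i=2^{j-1}t .$$

If the imitator does not settle, the accepted challenger has so far served $b_i^j(X)$ blocks. He serves $c_i-b^j_i(X)+1$ more, and under $P_j$ this number has mean $2$ given $X$. Summing over the stages,

$$\mathbb E\tau\le 2tD+2kD+2^kt.\tag{4}$$

Now $k\le t$, $D\le 3t/\log t$, and $2^k\le2\sqrt t\le 4t/\log t$. This proves (ii). QED

The intuition is as follows. The imitator cannot bring an old agent back, so she finds a new one who could have played his part. The substitution may change the whole play, and send $\sigma$ deep into records she has not read. Having read ahead at random, she has a chance of at least $2^{-k}$ of holding what is needed anyway. She can afford such long odds because auditions are cheap: the average position is called only once.

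Rejection sampling, and the device of averaging the reciprocal of an acceptance probability, appear in Sabato and Hess (2016). Redrawing one coordinate given the others is a Gibbs sampling step (Geman and Geman (1984)). The saving in (4) comes from combining these with the random allowances.

## 4. How much patience is enough?

In (1) we allow $B=\infty$, meaning that noise is unrestricted.

**Theorem 2.** *For every environment $E$ and all horizons $H,H'$,*

$$V_1(E,H')\ \ge\ V(E,H)-\frac{80H^2}{H'\log H}.\tag{5}$$

*Moreover, for every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, such that $V_1(E,H')\ge V(E,H)-\epsilon$ whenever $B(E)\le B$ and $H'\ge C\,\Psi(B,H)$.*

**Proof.**

*Step 1. Proof of (5).*

Given $\sigma$, draw $t$ from the law of $N_H$ and apply Theorem 1. If $t=1$, simply keep the first agent. The agent settled upon has expected quality $w(\sigma,H)$. Treating $t<\sqrt H$ and $t\ge\sqrt H$ separately,
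$$\mathbb E\tau\le 16H+\frac{32\,\mathbb E N_H^2}{\log H}\le \frac{80H^2}{\log H}.$$
By (2), this agent is employed in period $N_{H'}$ except with probability at most $\mathbb E\tau/H'$. This gives (5).

*Step 2. A probation rule.*

Let $B(E)\le B<\infty$. Rescale rewards so that an agent's mean reward is his quality. They then lie in an interval of length at most $B$. Let $\eta$ be the reciprocal of an integer greater than $1$, and put $p=\eta/H$ and $n=\lceil(2/p)\ln(1/\eta)\rceil$.

The principal goes through rounds with declining ***standards*** $a=1,1-\eta,\dots,0$. In each round she tries $n$ challengers in turn. She dismisses each one when the sum of $r-a$ over his tenure first falls to $-B^2/\eta$ or below. If the last round ends, she keeps a new agent forever.[^2]

Suppose an agent has quality at least $a+\eta$, and let $\lambda=8\eta/B^2$. Hoeffding's lemma gives
$$\mathbb E e^{-\lambda(r-a)}\le e^{-\lambda\eta+\lambda^2B^2/8}=1 .$$
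By the maximal inequality for nonnegative supermartingales, the probability that he is ever dismissed is at most $e^{-8}<1/2$.

Suppose instead that his quality is at most $a-\eta$. The increments $r-a$ then have mean at most $-\eta$, and are bounded below by $-2B$. Wald's identity, applied to truncations of his tenure, bounds his expected tenure by $(B^2/\eta+2B)/\eta\le3B^2/\eta^2$.

*Step 3. Its worth.*

Fix $\pi$, and let $q^*$ be the largest quality with $\pi\{q\ge q^*\}\ge p$. Then $\pi\{q>q^*\}<p$. Any strategy tries at most $N_H$ agents by period $N_H$, so its worth under $\pi$ at horizon $H$ is at most $q^*+pH=q^*+\eta$.

Call an agent ***poor*** if his quality is at most $q^*-3\eta$. If poor agents exist, let $a^*$ be the largest standard not exceeding $q^*-\eta$, so that $a^*>q^*-2\eta$. Each challenger in round $a^*$ is retained forever with probability at least $p/2$. That round therefore ends with probability at most $\eta$.

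In that round and all earlier ones, poor agents have quality at most $a-\eta$. The expected time they serve in these rounds is thus at most
$$(1+1/\eta)\,n\cdot3B^2/\eta^2\le C_\eta B^2H,$$
where $C_\eta$ depends only on $\eta$. By (2), the rule's worth under $\pi$ at horizon $H'$ is at least $q^*-4\eta-C_\eta B^2H/H'$. The rule does not depend on $\pi$, so averaging over the prior gives

$$V_1(E,H')\ge V(E,H)-5\eta-C_\eta B^2H/H'.\tag{6}$$

Take $\eta\le\epsilon/10$ and $C=\max\{80,2C_\eta\}/\epsilon$. Then apply (5) or (6), according to which term attains the minimum in (1). QED

[^2]: We claim no novelty for this rule. Dismissal tests of this general kind are used by Herschkorn, Peköz, and Ross (1996) and Berry et al. (1997). Comparison with a quantile of the population is standard; see Aziz et al. (2018).

## 5. Can less patience be enough?

The logarithm in (5) might appear to be an artifact of the construction. One might also expect a few agents kept on call to capture most of the value of recall. In the worst case, neither is so.

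**Theorem 3.** *For every $\epsilon\in(0,1)$ there are constants $c>0$ and $H_0$, depending only on $\epsilon$, with the following property. For all $H\ge H_0$ and $B\in[12,\infty]$, there is an environment $E$ with $B(E)\le B$ such that*
$$V(E,H)-V_m(E,H')\ge1-\epsilon$$
*whenever $H'\le c\,\Psi(B,H)$ and $m\le cH$.*

In the environments we use, each agent has a visible color, and one unknown color is good. Agents also hold clues to which color this is, and disclose them slowly. The clues are informative only in certain combinations.

Formally, fix integers $n$ and $M\ge2$, and a number $\gamma\in(0,1/4]$. Put $k=\lceil5\log n\rceil$, and let $G$ be a vector space over the two-element field with
$$\frac1{2n}\binom nk<|G|\le\frac1n\binom nk .$$
We take $n$ large enough that $k\le n/8$ and $|G|\ge n^3$. Elements of $G$ are ***labels***. A ***quorum*** is a set of $k$ distinct labels whose sum is zero.

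Nature draws the good color $\theta$ uniformly from $\mathbb Z_M$. Independently for each quorum $S$, it draws ***shares*** $(y_{S,g})_{g\in S}$ uniformly from the $k$-tuples in $\mathbb Z_M$ that sum to $\theta$.[^3] The ***file*** of label $g$ is $y_g=(y_{S,g})_{S\ni g}$.

The pair $(\theta,y)$ determines the population distribution. Each agent independently draws a uniform label $g\in G$ and an independent uniform color $a\in\mathbb Z_M$. His type is $(g,a,y_g,q)$, where $q=1$ if $a=\theta$ and $q=0$ otherwise.

In each period of employment an agent independently produces a message. With probability $k/n$ the message is $(g,a,y_g)$, which we call a ***disclosure***. Otherwise it is $(g,a)$. The message is conveyed by the size of the reward: we partition $[1/2,1]$ into intervals, one for each possible message, and let $|r|$ be uniform on the corresponding interval. Given $|r|$, the reward is positive with probability
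$$\frac12+\frac{\gamma q}{2|r|}.$$
The mean reward is thus $\gamma q$, and $q$ is the agent's quality.

Call this structure $E^*$. It lacks common supports, distinct means, and strictly positive type probabilities, but its values are defined as before. The last part of the following lemma restores these properties.

[^3]: This is the standard way of sharing a secret among prescribed coalitions; see Ito, Saito, and Nishizeki (1987) and Benaloh and Leichter (1988).

**Lemma.** *For all horizons $H,H'$ and all $m\le n/4$,*

$$V(E^*,H)\ge\Big(1-\frac2n-\frac{2n}H\Big)\frac H{H+M},\tag{7}$$

$$V_m(E^*,H')\le\frac1M+\gamma\sqrt{\frac{2H'}M}+\frac{2H'}{n^4}+\exp\Big(-\frac{n^2}{4(n+kH')}\Big).\tag{8}$$

*Further, there are environments $E_\eta$ such that, as $\eta\to0$, the noise $B(E_\eta)$ tends to $2/\gamma$, and worths in $E_\eta$ tend to those in $E^*$, uniformly over strategies and over bounded sets of horizons.*

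**Proof.**

*Claim 1. Inequality (7) holds.*

The principal employs $n$ challengers for one period each, and so learns their labels. Let $U$ count the $k$-element sets of these agents whose labels sum to zero. The sums over distinct sets are uniform and pairwise independent, because distinct nonzero vectors over the two-element field are linearly independent. Hence $\mathbb EU\ge n$ and $\operatorname{Var}U\le\mathbb EU$, and Chebyshev's inequality gives $\Pr\{U=0\}\le1/n$. Some two labels coincide with probability at most $n^2/|G|\le1/n$.

With probability at least $1-2/n$, therefore, the labels include a quorum. The principal recalls its $k$ members, keeps each until he makes a disclosure, and adds up their shares to obtain $\theta$. The expected time used is at most $n+k(n/k)=2n$. By (2), she knows $\theta$ before period $N_H$ with probability at least $1-2/n-2n/H$.

She then hires a challenger each period until one has color $\theta$, and keeps him. Since $N_H$ is memoryless, the conditional probability that this search succeeds by period $N_H$ is
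$$1-\mathbb E(1-1/M)^{N_H}=\frac H{H+M-1}.$$

*Claim 2. Fix a strategy with a roster of size $m\le n/4$. Let $F$ be the event that all the files of some quorum are disclosed before period $N_{H'}$. Then $\Pr(F)$ is at most the sum of the last two terms of (8).*

Disclosures occur independently with probability $k/n$ per period, whoever is employed. The number occurring before period $N_{H'}$ is therefore geometric, each further one occurring with probability
$$\frac{(H'-1)k/n}{1+(H'-1)k/n}\le1-\frac n{n+kH'} .$$
The probability of $n/4$ or more disclosures is thus at most the last term of (8).

At the start of a period, let $L$ be the set of labels that either have had their files disclosed or belong to agents on the roster. Call the period ***lucky*** if $|L|\le n/2$ and a challenger is hired whose label is the sum of $k-1$ distinct members of $L$. A challenger's label is uniform and independent of the past. So each period is lucky with probability at most
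$$\frac1{|G|}\binom{\lfloor n/2\rfloor}{k-1}\le\frac1{|G|}\binom{\lfloor n/2\rfloor}{k}\le\frac{2^{-k}}{|G|}\binom nk\le\frac2{n^4}.$$
A lucky period precedes $N_{H'}$ with probability at most $2H'/n^4$.

Now suppose $F$ occurs with fewer than $n/4$ disclosures. For each label in the quorum, choose an agent who disclosed its file before $N_{H'}$. Consider the period in which the last of these $k$ agents was hired. Each of the others had either made his disclosure already, or was to be employed again and so was on the roster. Their labels were therefore in $L$, and $|L|\le n/4+m\le n/2$. That period was lucky, which proves the claim.

*Claim 3. Inequality (8) holds.*

Consider an auxiliary model in which all shares are uniform, and independent of one another and of $\theta$. In the true model, any proper subset of a quorum's shares is uniform given $\theta$. Hence, given $\theta$, the files of a set of labels containing no quorum have the same joint law in both models.

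Given $(\theta,y)$, the likelihood of a history depends on $y$ only through whether the disclosed files agree with $y$. It follows that the event "$F$ fails and the agent employed in period $N_{H'}$ has color $\theta$" has the same probability in both models.

Let $Q_\theta$ be the law, in the auxiliary model and given $\theta$, of the history through period $N_{H'}$. Let $C_\theta$ be the event that the last agent in this history has color $\theta$. The worth of the strategy is then at most
$$\Pr(F)+\frac1M\sum_\theta Q_\theta(C_\theta).$$

We bound the sum by the change of measure used by Auer et al. (2002). Let $Q$ be the law obtained in the auxiliary model when the sign of every reward is a fair coin toss. It does not depend on $\theta$, so $\sum_\theta Q(C_\theta)=1$.

The processes generating $Q$ and $Q_\theta$ differ only in the signs of rewards from agents of color $\theta$. Each such sign contributes relative entropy at most $-\frac12\ln(1-4\gamma^2)\le3\gamma^2$. The agent employed in a given period has exactly one color, so the chain rule gives
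$$\sum_\theta \mathrm{KL}(Q\,\|\,Q_\theta)\le3\gamma^2H'.$$
Pinsker's inequality states that $Q_\theta(C_\theta)\le Q(C_\theta)+\sqrt{\mathrm{KL}(Q\|Q_\theta)/2}$. By concavity of the square root,
$$\frac1M\sum_\theta Q_\theta(C_\theta)\le\frac1M+\gamma\sqrt{\frac{3H'}{2M}} .$$
Together with Claim 2, this proves (8).

*Claim 4. The environments $E_\eta$ exist.*

Choose strictly positive densities $u_\omega$ on $[-1,1]$ with distinct means. Replace $f_\omega$ by $(1-\eta)f_\omega+\eta u_\omega$. Mix each population distribution with the uniform distribution on $\Omega$, giving the latter weight $\eta$.

For small $\eta$ the result is an environment. Its qualities tend to those of $E^*$, and its noise tends to $2/\gamma$. Under any strategy, the two processes can be coupled so that types and rewards agree through period $t$, except with probability $2t\eta$. Worths at horizon $H$ thus differ by at most $2H\eta$ plus the largest change in a quality. QED

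**Proof of Theorem 3.** If $B=\infty$, replace it by $\max\{12,H\}$, which leaves $\Psi$ unchanged. Take
$$n=M=\lfloor\epsilon H/10\rfloor,\qquad\gamma=3/B .$$
For large $H$ we have $n\ge\epsilon H/20$ and $k\le6\log H$, and (7) gives $V(E^*,H)\ge1-\epsilon/3$.

Let $c\le\epsilon/80$, so that $m\le cH$ implies $m\le n/4$. If $H'\le c\Psi(B,H)$, then $\gamma^2H'\le9cH$ and $kH'\le6cH^2$. For $H\ge1/c$ we also have $n\le cH^2$. So (8) gives
$$V_m(E^*,H')\le\frac1n+\sqrt{\frac{360c}\epsilon}+\frac{2cH^2}{n^4}+\exp\Big(-\frac{\epsilon^2}{11200\,c}\Big).$$
Choose $c$ small, and then $H_0$ large, so that the right side is at most $\epsilon/3$. Since $2/\gamma<B$, the environment $E_\eta$ has the required properties for small $\eta$. QED

The restriction on $m$ cannot be relaxed by more than a constant factor. A principal with a roster of size $m$ can follow any strategy for $m$ periods, so $V_m(E,H)\ge V(E,H)-H/m$ in every environment.

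The construction also explains the logarithm. A principal with recall interviews a number of agents of order $H$, and only then picks the $k$ whose disclosures she will wait for. Each wait can therefore be of order $H/k$. A principal without recall must wait for disclosures before she knows which ones will fit together. If she collects only half as many as there were interviews, her chance of completing a quorum falls by a factor of about $2^k$. Once $k$ is of order $\log H$, no affordable number of further interviews makes up for this. The same balance appears, from the other side, in (4).

## 6. Equal discount factors

Setting $H'=H$ in Theorem 3 shows that, when noise and horizon are both large, recall can be worth nearly the whole gap between the best and worst types. For the ratio of the two values we can also find the leading constant.

**Theorem 4.**

*i) In every environment, $V(E,H)\le H\cdot V_1(E,H)$.*

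*ii) For every $\epsilon\in(0,1)$ and all sufficiently large $H$, there is an environment $E$, with noise depending on $H$, such that $V(E,H)\ge(1-\epsilon)H\cdot V_m(E,H)$ for all $m\le\epsilon H/80$.*

*In particular, $\sup_E V(E,H)/V_1(E,H)$ is asymptotic to $1/(1-\delta)$ as $\delta\to1$.*

**Proof.** Let $\bar q>0$ be the prior expected quality of an agent. Keeping the first agent forever has worth $\bar q$. Under any strategy, with agents numbered in order of first employment, the quality of the agent employed in period $N_H$ is at most the sum of the qualities of agents $1,\dots,N_H$. That sum has mean $H\bar q$, which proves (i).

For (ii), apply the Lemma with
$$n=\lfloor\epsilon H/10\rfloor,\qquad M=\lceil H^2\rceil,\qquad\gamma=H^{-3},\qquad H'=H.$$
As $H\to\infty$, the last three terms of (8) are $o(H^{-2})$, so $V_m(E^*,H)\le(1+o(1))/M$. By (7),
$$V(E^*,H)\ge(1-\epsilon/5-o(1))\,H/M.$$
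Now pass to $E_\eta$ with $\eta$ small. QED

In these environments the best strategy without recall is asymptotically no better than keeping the first incumbent for life. A principal with recall obtains nearly $H$ times as much surplus.

## 7. Extensions and open questions

The proof of Theorem 1 uses only that agents' records are independent and identically distributed given $\pi$. It therefore applies to arbitrary type spaces, and to agents whose rewards are serially dependent or change with their own experience. It also reproduces more than the final choice, since the imitator's last table yields the first $t-1$ periods of $\sigma$ and the type of the chosen agent with their correct joint distribution.

Our lower bounds rely on rewards that carry a great deal of information about the population. We have not determined the value of recall for a fixed number of types greater than two, or for densities ordered by likelihood ratio. Nor have we sought the best constants in Theorems 2 and 3.

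Finally, the agents here take no actions. If they chose effort, the prospect of being recalled would change the threat of dismissal. It would be interesting to know when this effect outweighs the informational gain measured above.
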